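\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,square]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{When is the cross-validated calibration test valid?\\
An elementary proof of Type I error control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A risk prediction model is strongly calibrated if its predictions match the event rate in every subgroup. Feng et al.\ test this property with a cumulative sum (CUSUM) statistic built from fitted residual models. Their central theorem asserts that, under a stability assumption, the cross-validated test controls the Type I error asymptotically, and its proof rests on a Donsker theorem for changing classes of functions. We show that the statement is false as printed, and we give an elementary proof of a corrected one. Under the original assumption alone, the test has asymptotic level $\alpha$ once its normalized critical value is floored at any fixed positive number. For $\alpha<1/2$, no floor is needed if some detector has variance bounded away from zero. The proof of the first claim uses only couplings and second-moment inequalities, with no entropy bound, chaining or weak convergence. We also prove the original power bound in a few lines, in a slightly stronger form.
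\end{abstract}

\section{Introduction}
A risk prediction model can be accurate on average and still mislead for particular groups of people. Strong calibration rules this out by asking that predicted and true risks agree at every value of the covariates \citep{vancalster}. Since there are too many subgroups to check one by one, an audit must let the data suggest where to look, and must then account for having done so.

Write $\hat p$ for the fixed model under audit and $p_0(x)=\Pr(Y=1\mid X=x)$ for the true risk. Given a tolerance $\delta\ge0$, put $q=\min(\hat p+\delta,1)$. The one-sided null hypothesis is
\begin{equation}
H_0:\quad p_0(X)\le q(X)\quad\text{almost surely}.
\label{eq:null}
\end{equation}
Building on goodness-of-fit tests \citep{jankova,zhang}, Feng et al.\ \citep{feng} sort held-out observations by their predicted residuals and compare the largest cumulative score with a Monte Carlo critical value. With a single sample split, validity follows at once from a coupling. Their main theoretical result, Theorem~3, extends validity to cross-validation (CV), where each outcome is used for both fitting and testing. (All references to \citep{feng} are to the July 2023 arXiv version.)

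The only proof of that theorem we know of is the original one. It applies Theorem~19.28 of \citep{vdv}, whose bracketing entropy condition it asserts without verification, and it has two gaps. First, the drift $\sqrt n\,\E_X[(p_0-q)(\hat h-\bar h)]$ between a fitted detector $\hat h$ and its mean $\bar h$ is taken to be zero, although in general only its average over training sets is zero. Second, Slutsky's theorem is used to pass from close statistics to close rejection probabilities, which can fail when the limit law has an atom. The second gap cannot be closed, because the theorem has counterexamples.

Our argument starts from two observations. The difference between two thresholded detectors is constant on two intervals of thresholds, so its squared score can be written in terms of martingales. Also, detectors are non-negative, so a statistically invisible increase in the event rates raises all scores together. Our contributions are (i) an elementary proof of the CV guarantee, corrected by a floor on the critical value, under no additional assumption; (ii) the original conclusion, for the unmodified test at any level below $1/2$, when some detector has non-vanishing variance; (iii) counterexamples showing that a correction is necessary, so that the printed statement cannot be proved; and (iv) a short proof of the full power bound, Theorem~2 of \citep{feng}.

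\subsection{Related works}
\textbf{Cross-validation under stability.}
Replacing a fitted function by a deterministic one, fold by fold, is the standard cross-fitting argument \citep{dml,bayle20}, and we use it too. Bayle et al.\ \citep{bayle20} measure stability relative to the standard deviation of the score, a normalization that is absent from \citep{feng}. Maxima of CV statistics have been handled by Gaussian comparison \citep{kissel}, and processes indexed by estimated functions by entropy bounds \citep{vdvw}. Such bounds also yield the conclusion we draw from Lemma~\ref{lem:swap}; what we offer is a direct proof.

\textbf{Degenerate cross-fitting.}
Dependence between folds is known to persist when the fitted direction is pure noise \citep{kim,guo,bayle25,fava}. Closest to our counterexamples is the work of He and Yan \citep{he}, who refute analogous claims about tests for treatment effect heterogeneity. They also point out that rescaling a fitted score speeds up its convergence without changing any decision. Section~\ref{sec:counter} exhibits this phenomenon for the CUSUM test.

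\textbf{Couplings and martingales.}
The monotone coupling with the boundary of the null is taken from \citep{feng}. Lemma~\ref{lem:tilt} is an instance of Chatterjee's method \citep{chatterjee} of proving anti-concentration through a perturbation that is small in total variation. The use of one forward and one backward martingale in Lemma~\ref{lem:swap} is in the spirit of Lyons and Zheng \citep{lz}.

\section{Method}
The audit data $(X_i,Y_i)$, $i=1,\dots,n$, are independent and identically distributed (IID), and $q_i=q(X_i)$. A residual model $g$ and a threshold $\gamma\ge0$ define the detector $\phi_\gamma(g)$, where
\[
\phi_\gamma(u)=u\,\1\{u\ge\gamma\}.
\]
We work in the setting of \citep{feng}: the pool of residual models is indexed by a fixed finite set $\Lambda$, and the fitted models are bounded by a constant $M$. Taking the positive part of a model changes no detector, so we may assume that all models take values in $[0,M]$. The fitting algorithms may be randomized and may depend on $n$.

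Let $\D$ denote the data together with the fitted models. Given $\D$, the Monte Carlo outcomes $Y_i^*$ are independent Bernoulli$(q_i)$ variables. For a statistic $\hat T$, we write $T^*$ for the same statistic computed from $Y^*$ with the fitted models held fixed. For $\alpha\in(0,1)$, the test of \citep{feng} rejects when $\hat T>\tau_\alpha$, where
\[
\tau_\alpha=\min\{x:\Pr(T^*\le x\mid\D)\ge1-\alpha\}.
\]
We treat a single split first and CV second. The Appendix contains all proofs.

\subsection{Sample-splitting}
Fit models $\hat g_\lambda$ to the first $n_1$ observations, and use the other $n_2=n-n_1$ to compute
\[
\hat T^{(split)}=\frac1{n_2}\max_{\lambda\in\Lambda,\,\gamma\ge0}\ \sum_{i>n_1}(Y_i-q_i)\,\phi_\gamma(\hat g_\lambda(X_i)).
\]
This test has level $\alpha$ in finite samples, as does its two-sided version \citep[Theorems 1 and 4]{feng}. We have no shorter proof than the couplings given there. The power bound, however, can be obtained without the Rademacher complexity and VC dimension used in \citep{feng}.

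\begin{theorem}\label{thm:power}
Fix $\lambda$ and $\gamma$. Let $h_0=(p_0-q)\1\{p_0-q>\gamma\}$, $\hat h=\hat g_\lambda\1\{\hat g_\lambda>\gamma\}$ and $\mu=\E[(Y-q(X))h_0(X)]$. Let $\mathcal S$ be the event that $\|\hat h-h_0\|_2^2\le c\,n_1^{-\omega}$, where the norm is taken over the law of $X$. If
\[
\rho:=\mu-\sqrt c\;n_1^{-\omega/2}-M\sqrt{\frac{\log(|\Lambda|/\alpha)}{2n_2}}\ \ge0,
\]
then $\Pr(\hat T^{(split)}>\tau_\alpha\mid\mathcal S)\ge1-\exp\{-n_2\rho^2/(2M^2)\}$.
\end{theorem}

This implies Theorem~2 of \citep{feng}, which has unspecified constants and $\log(|\Lambda|(n_2+1)/\alpha)$ in place of $\log(|\Lambda|/\alpha)$.

\subsection{$K$-fold Cross-validation}
Multiplying all models by a common positive constant does not change the decision, so from now on $M=1$. For weights $w=(w_{\lambda i})\in[0,1]^{\Lambda\times n}$ and outcomes $y\in\{0,1\}^n$, define the normalized CUSUM
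\[
C(w,y)=\frac1{\sqrt n}\max_{\lambda\in\Lambda,\,\gamma\ge0}\ \sum_{i=1}^n(y_i-q_i)\,\phi_\gamma(w_{\lambda i}).
\]
It is non-negative (take $\gamma>1$) and non-decreasing in each $y_i$.

Fix $K\ge2$ and split $\{1,\dots,n\}$ into non-random folds $V_1,\dots,V_K$. Let $\hat g_\lambda^{(-k)}$ be fitted to the observations outside $V_k$, and set $\hat w_{\lambda i}=\hat g^{(-k)}_\lambda(X_i)$ for $i\in V_k$. Up to the factor $n^{-1/2}$, the CV statistic of \citep{feng} and its Monte Carlo copy are
\[
\hat T=C(\hat w,Y),\qquad T^*=C(\hat w,Y^*).
\]
Let $\bar h_{\lambda,\gamma}(x)=\E\,\phi_\gamma(\hat g_\lambda^{(-1)}(x))$ be the mean detector. It depends on $n$ and need not converge.

\begin{assumption}\label{as:stable}
For each $k$,
$\displaystyle\Delta_k:=\max_{\lambda\in\Lambda}\,\sup_{\gamma\ge0}\,\big\|\phi_\gamma(\hat g^{(-k)}_\lambda)-\bar h_{\lambda,\gamma}\big\|_2\to_p0$.
\end{assumption}

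This is Assumption~1 of \citep{feng}, where it is written for $k=1$ and applied to every fold by symmetry. Theorem~3 of \citep{feng} claims that it implies $\limsup_n\Pr(\hat T>\tau_\alpha)\le\alpha$ under $H_0$. To state the corrected result, put
\[
\sigma_n^2=\max_{\lambda\in\Lambda}\E\big[q(X)(1-q(X))\,\bar h_{\lambda,0}(X)^2\big].
\]

\begin{theorem}\label{thm:cv}
Let $H_0$ and Assumption~\ref{as:stable} hold.
\begin{enumerate}
\item[(a)] For every $\alpha\in(0,1)$ and every $\eta>0$,
\[
\limsup_{n\to\infty}\ \Pr\big(\hat T>\max(\tau_\alpha,\eta)\big)\le\alpha.
\]
\item[(b)] If $\alpha<1/2$ and $\liminf_n\sigma_n>0$, then $\limsup_n\Pr(\hat T>\tau_\alpha)\le\alpha$.
\end{enumerate}
\end{theorem}

By part (a), any excess Type I error comes from rejections at which the statistic itself is vanishingly small. Part (b) also gives a repair that leaves the decision rule alone: add a fixed constant model $g\equiv\kappa\in(0,1]$ to the pool. This preserves Assumption~\ref{as:stable} and ensures $\sigma_n^2\ge\kappa^2\E[q(X)(1-q(X))]$. If the last expectation is zero, then $H_0$ forces $Y_i\le q_i$ and the test never rejects. So for pools containing a positive constant, the original claim holds at every level $\alpha<1/2$.

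The proof has three steps. We raise the scored outcomes to the boundary of the null, which removes the drift. We then replace the fitted models by fixed ones, at a cost of $o_p(1)$. The two statistics now have the same conditional law, and it remains to check that this law puts little mass on any short interval away from zero.

\section{Counterexamples}\label{sec:counter}
Dividing any bounded pool of models by $n$ makes Assumption~\ref{as:stable} true and leaves the test unchanged. The original claim would therefore make the test valid for every fitting algorithm. It is not.

\begin{theorem}\label{thm:counter}
Let $p_0=q\equiv1/2$, and use two folds of equal size and a single residual model.
\begin{enumerate}
\item[(a)] For each $\alpha<1/2$, there is a fitting algorithm that satisfies Assumption~\ref{as:stable} and for which $\Pr(\hat T>\tau_\alpha)\to2\alpha(1-\alpha)>\alpha$.
\item[(b)] Let $X$ be uniform on $\{1,\dots,J\}$, and let the model predict the mean training residual in each of the $J$ cells. Then Assumption~\ref{as:stable} holds, and $\liminf_n\Pr(\hat T>\tau_{0.05})>0.054$ for every sufficiently large fixed $J$.
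\end{enumerate}
\end{theorem}

The first example nearly doubles a small nominal level. The excess established for the second is modest, but its algorithm is ordinary least squares in a correctly specified model.

\section{Discussion}
The CV guarantee of \citep{feng} needs a correction, and the corrected guarantee needs no empirical process theory. The case excluded by Theorem~\ref{thm:cv}(b) matters in practice: under $H_0$ the expected residual is non-positive, so a pool of consistent residual models has $\sigma_n\to0$. A floor or a constant model restores the asymptotic level in that case. Either may cost power against weak alternatives, and we do not address how to choose $\eta$ or $\kappa$ at a given sample size. When $\hat T\to_p\infty$, the floor changes the decision with probability tending to zero. The finite-sample guarantees for a single split are unaffected by our counterexamples.

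\appendix
\section{Proofs}
Besides the Markov, Chebyshev and Cauchy--Schwarz inequalities, Theorem~\ref{thm:cv}(a) uses only the inequalities of Doob and Kolmogorov. For a martingale $S_1,\dots,S_m$ and $x>0$, these state that $\E\max_jS_j^2\le4\E S_m^2$ and $\Pr(\max_j|S_j|\ge x)\le\E S_m^2/x^2$.

The other results use three classical facts about the partial sums $S_j$ of $m$ independent centered variables. Here $\Phi$ is the standard normal distribution function.
\begin{itemize}
\item \emph{Hoeffding} \citep{hoeffding}. If each summand lies in an interval of length $b$, then $\Pr(\max_jS_j\ge x)\le\exp\{-2x^2/(mb^2)\}$ for $x\ge0$.
\item \emph{Berry--Esseen.} If each summand is at most $b$ in absolute value and $s^2=\Var S_m>0$, then $\sup_x|\Pr(S_m\le sx)-\Phi(x)|$ is at most an absolute constant times $b/s$.
\item \emph{L\'evy.} If the summands are symmetric, then $\Pr(\max_jS_j>x)\le2\Pr(S_m>x)$.
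\end{itemize}

\paragraph{Proof of Theorem~\ref{thm:power}}
\begin{proof}
Given $\D$ and an index $\lambda'\in\Lambda$, sort the test observations by decreasing $\hat g_{\lambda'}(X_i)$. The Monte Carlo scores are then partial sums of independent centered variables, each in an interval of length $M$. Hoeffding's inequality and a union bound give $\tau_\alpha\le\bar\tau:=M\sqrt{\log(|\Lambda|/\alpha)/(2n_2)}$.

Now condition on the training stage, and suppose $\mathcal S$ holds. The variables $(Y_i-q_i)\hat h(X_i)$, $i>n_1$, are IID in $[-M,M]$. By Cauchy--Schwarz their mean is at least $\mu-\sqrt c\,n_1^{-\omega/2}=\bar\tau+\rho$. Their average is at most $\hat T^{(split)}$, because on a finite sample a strict threshold agrees with a slightly larger weak one. By Hoeffding's inequality again, this average is at most $\bar\tau$ with probability at most $\exp\{-n_2\rho^2/(2M^2)\}$.
\end{proof}

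\paragraph{Proof of Theorem~\ref{thm:cv}}
We need two lemmas. The first bounds the cost of exchanging one model for another, at all thresholds simultaneously.

\begin{lemma}\label{lem:swap}
Let $(X_i,\xi_i)$, $i\le m$, be IID with $|\xi_i|\le1$ and $\E[\xi_i\mid X_i]=0$. For fixed $[0,1]$-valued functions $a$ and $b$, put $d_i(\gamma)=\phi_\gamma(a(X_i))-\phi_\gamma(b(X_i))$ and $\Delta=\sup_{\gamma\ge0}\|d_1(\gamma)\|_2$. Then
\[
\E\sup_{\gamma\ge0}\Big(\sum_{i=1}^m\xi_i\,d_i(\gamma)\Big)^2\le40\,(m\Delta+\sqrt m).
\]
\end{lemma}

\begin{proof}
Since $d_i(0)=d_i(\gamma)$ for all small $\gamma>0$, we may restrict to $\gamma>0$. Let $u_i\le v_i$ be the numbers $a(X_i)$ and $b(X_i)$ in increasing order. The function $d_i$ is constant on $(0,u_i]$, constant on $(u_i,v_i]$, and zero afterwards. Let $I_i=(l_i,r_i]$ be the first of these intervals for every $i$, or the second for every $i$. Let $c_i\in[-1,1]$ be the value of $d_i$ on $I_i$, with $c_i=0$ if $I_i$ is empty. As $(x+y)^2\le2x^2+2y^2$, it suffices to show in both cases that
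\[
F(\gamma)=\sum_i\xi_ic_i\1\{\gamma\in I_i\}
\quad\text{satisfies}\quad
\E\sup_\gamma F(\gamma)^2\le10\,(m\Delta+\sqrt m).
\]

Condition on $X_{1:m}$. Write $i\sim j$ if $I_i\cap I_j\ne\emptyset$, and define the following sums over ordered pairs:
\[
Q=\sum_{i\sim j}c_i^2c_j^2,\qquad
W(A)=\sum_{i,j\in A:\ i\sim j,\ i\ne j}\xi_i\xi_jc_ic_j .
\]
Whenever $i\sim j$, we have $\1\{\gamma\in I_i\cap I_j\}=\1\{l_i,l_j<\gamma\}+\1\{r_i,r_j\ge\gamma\}-1$. Expanding the square therefore gives
\begin{equation}
F(\gamma)^2=\sum_i\xi_i^2c_i^2\1\{\gamma\in I_i\}
+W(\{i:l_i<\gamma\})+W(\{i:r_i\ge\gamma\})-W(\{1,\dots,m\}).
\label{eq:square}
\end{equation}
The first term is at most $\sqrt Q$, because intervals containing $\gamma$ meet one another. The last term has mean zero and, by orthogonality, second moment at most $2Q$. If indices are added to $A$ one at a time in any fixed order, then $W(A)$ is a martingale, since each increment is the new $\xi_i$ times a function of earlier ones. Apply Doob's inequality to the order of increasing $l_i$ and to the order of decreasing $r_i$. The supremum of each middle term in \eqref{eq:square} then has mean at most $2\sqrt{2Q}$, and so
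\[
\E\big[\sup_\gamma F(\gamma)^2\mid X_{1:m}\big]\le(1+4\sqrt2)\sqrt Q\le7\sqrt Q.
\]

If $i\sim j$, then $r_i\in I_j$ or $r_j\in I_i$, so $c_i^2c_j^2\le d_j(r_i)^2+d_i(r_j)^2$. For $i\ne j$, the point $r_i$ is independent of $X_j$, so $\E\,d_j(r_i)^2\le\Delta^2$. Hence $\E Q\le2(m^2\Delta^2+m)$. The claim follows from $\E\sqrt Q\le\sqrt{\E Q}$ and $7\sqrt2<10$.
\end{proof}

The second lemma shows that a CUSUM cannot concentrate near a positive value.

\begin{lemma}\label{lem:tilt}
Fix $q_1,\dots,q_n\in[0,1]$ and $w\in[0,1]^{\Lambda\times n}$, and let $Z_i$ be independent Bernoulli$(q_i)$ variables. Let $\beta,\eta\in(0,1)$ and $t=\beta^2\eta^2/(2|\Lambda|)$. Then for all $x\ge\eta$,
\[
\Pr\big(x\le C(w,Z)<x+t\big)\le2\beta+\frac{2|\Lambda|}{t\sqrt n}.
\]
\end{lemma}

\begin{proof}
Put $s_i=q_i(1-q_i)$. Using independent uniform variables $U_i$, take $Z_i=\1\{U_i\le q_i\}$ and $Z_i'=\1\{U_i\le q_i+\beta s_i/\sqrt n\}$. The likelihood ratio of $Z'$ with respect to $Z$ is $\prod_i\{1+\beta(z_i-q_i)/\sqrt n\}$. Its variance under the law of $Z$ is $\prod_i(1+\beta^2s_i/n)-1\le e^{\beta^2/4}-1\le\beta^2$. By Cauchy--Schwarz, the two laws differ by at most $\beta$ on every event.

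Fix $\lambda$. As $\gamma$ decreases, the vectors $h=(\phi_\gamma(w_{\lambda i}))_{i\le n}$ run through a finite increasing chain, and their scores $n^{-1/2}\sum_i(Z_i-q_i)h_i$ form a martingale. Call $h$ \emph{light} if the variance $n^{-1}\sum_is_ih_i^2$ of its score is below $v=\beta\eta^2/|\Lambda|$, and \emph{heavy} otherwise. The light vectors come first in the chain. By Kolmogorov's inequality, the probability that one of their scores reaches $\eta$ is at most $v/\eta^2=\beta/|\Lambda|$.

If there are heavy vectors, let $h^\circ$ be the first. Replacing $Z$ by $Z'$ raises the score of every heavy vector by at least $G=n^{-1/2}\sum_i(Z_i'-Z_i)h_i^\circ$. Since $0\le h_i^\circ\le1$,
\[
\E G=\frac\beta n\sum_is_ih_i^\circ\ge\beta v=2t,
\qquad \Var G\le\frac{\E G}{\sqrt n}.
\]
Chebyshev's inequality gives $\Pr(G<t)\le4\Var G/(\E G)^2\le2/(t\sqrt n)$.

Take a union bound over $\lambda$. Outside an event of probability at most $\beta+2|\Lambda|/(t\sqrt n)$, the inequality $C(w,Z)\ge x$ forces the maximum to be attained by a heavy vector, and then $C(w,Z')\ge x+t$. Finally, $\Pr(C(w,Z')\ge x+t)\le\Pr(C(w,Z)\ge x+t)+\beta$.
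\end{proof}

\begin{proof}[Proof of part (a)]
\emph{Step 1: move to the boundary of the null.}
Let $U_i$ be IID uniform variables, independent of the covariates and of all other randomization. Realize the outcomes as $Y_i=\1\{U_i\le p_0(X_i)\}$, and set $\tilde Y_i=\1\{U_i\le q_i\}$. By \eqref{eq:null}, $Y_i\le\tilde Y_i$, so $\hat T\le C(\hat w,\tilde Y)$. The weights $\hat w$ are still those fitted to the actual outcomes.

\emph{Step 2: freeze the models.}
Since $\Delta_k\le1$, Assumption~\ref{as:stable} gives $\E\Delta_k\to0$. For each $n$, choose one realization $(g_\lambda)_{\lambda\in\Lambda}$ of $(\hat g^{(-1)}_\lambda)_{\lambda\in\Lambda}$ at which $\Delta_1\le\E\Delta_1$. These functions are non-random, and the triangle inequality gives
\[
\sup_{\gamma\ge0}\big\|\phi_\gamma(\hat g_\lambda^{(-k)})-\phi_\gamma(g_\lambda)\big\|_2\le\Delta_k+\E\Delta_1 .
\]
Put $w_{\lambda i}=g_\lambda(X_i)$. For $y=\tilde Y$ and for $y=Y^*$,
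\[
|C(\hat w,y)-C(w,y)|\le\sum_{k,\lambda}\frac1{\sqrt n}\sup_{\gamma\ge0}
\Big|\sum_{i\in V_k}(y_i-q_i)\big\{\phi_\gamma(\hat w_{\lambda i})-\phi_\gamma(w_{\lambda i})\big\}\Big|.
\]
The pairs $(X_i,y_i-q_i)$, $i\in V_k$, are IID, are independent of the models $\hat g^{(-k)}_\lambda$, and satisfy $\E[y_i-q_i\mid X_i]=0$. By Lemma~\ref{lem:swap}, applied conditionally on those models, each of the $K|\Lambda|$ terms has second moment at most $40(\E\Delta_k+\E\Delta_1+n^{-1/2})\to0$. With $R=C(w,\tilde Y)$ and $R^*=C(w,Y^*)$, we obtain
\begin{equation}
\hat T\le R+o_p(1),\qquad T^*=R^*+o_p(1).
\label{eq:freeze}
\end{equation}
Moreover, the law of $R^*$ given $\D$ is exactly the law of $R$ given $X_{1:n}$.

\emph{Step 3: compare quantiles.}
Fix $\eta\in(0,1)$ and $0<\beta<(1-\alpha)/4$. Take $t$ from Lemma~\ref{lem:tilt}, and take $n$ so large that the bound there is at most $3\beta$. Let $r=r(X_{1:n})$ be the $1-\alpha-4\beta$ quantile of the common conditional law, so that
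\[
\Pr(R>r)\le\alpha+4\beta\le\Pr(R^*\ge r\mid\D).
\]
By \eqref{eq:freeze} and Markov's inequality, with probability tending to one we have both
\begin{equation}
\hat T\le R+t/2
\qquad\text{and}\qquad
\Pr(T^*<R^*-t/2\mid\D)<\beta.
\label{eq:good}
\end{equation}
Suppose that \eqref{eq:good} holds and $R\le r$, so that $\hat T\le r+t/2$. If $r<\eta$, then $\hat T\le2\eta$. If $r\ge\eta$, then Lemma~\ref{lem:tilt}, applied given $\D$ with $x=r$, yields
\[
\Pr(T^*\ge r+t/2\mid\D)>\Pr(R^*\ge r+t\mid\D)-\beta\ge(\alpha+4\beta)-3\beta-\beta=\alpha,
\]
and hence $\tau_\alpha\ge r+t/2\ge\hat T$. In both cases $\hat T\le\max(\tau_\alpha,2\eta)$. Therefore
\[
\Pr\big(\hat T>\max(\tau_\alpha,2\eta)\big)\le\Pr(R>r)+o(1)\le\alpha+4\beta+o(1).
\]
Since $\beta$ and $\eta$ can be taken arbitrarily small, part (a) follows.
\end{proof}

\begin{proof}[Proof of part (b)]
By part (a), it is enough to find $\eta>0$ with $\Pr(\tau_\alpha\ge\eta)\to1$. Let $0<\sigma<\liminf_n\sigma_n$, and let $\lambda=\lambda_n$ attain the maximum defining $\sigma_n$. Then $T^*\ge n^{-1/2}\sum_i(Y_i^*-q_i)\hat w_{\lambda i}$. Given $\D$, this is a sum of independent centered terms bounded by $n^{-1/2}$, with variance $\hat\sigma^2=n^{-1}\sum_iq_i(1-q_i)\hat w_{\lambda i}^2$.

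Given the models fitted outside $V_k$, the contribution of fold $k$ to $\hat\sigma^2$ has variance at most $1/n$ and mean within $\Delta_k$ of $\sigma_n^2|V_k|/n$. So $\hat\sigma>\sigma$ with probability tending to one, and Berry--Esseen gives
\[
\Pr(T^*>\eta\mid\D)\ge1-\Phi(\eta/\sigma)-o_p(1).
\]
As $\alpha<1/2$, we can choose $\eta>0$ with $1-\Phi(\eta/\sigma)>\alpha$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:counter}}
\begin{proof}
Write $n=2m$.

(a) Let $N_k=\sum_{i\in V_k}Y_i$, and let $b$ be the $1-\alpha$ quantile of the Binomial$(m,1/2)$ law. By symmetry $b\ge m/2$, and by the central limit theorem $\Pr(N_k>b)\to\alpha$. Use the constant models
\[
\hat g^{(-1)}\equiv n^{-1}\1\{N_2\le b\},\qquad
\hat g^{(-2)}\equiv n^{-1}\1\{N_1\le b\}.
\]
Then $\Delta_k\le1/n$, so Assumption~\ref{as:stable} holds. If $N_1>b\ge N_2$, only the first fold has non-zero weights, and
\[
\hat T=n^{-3/2}(N_1-m/2)>n^{-3/2}(b-m/2)=\tau_\alpha .
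\]
The test likewise rejects if $N_2>b\ge N_1$. Thus
\begin{equation}
\liminf_n\Pr(\hat T>\tau_\alpha)\ge2\alpha(1-\alpha),
\label{eq:excess}
\end{equation}
which already refutes the original claim.

To obtain the exact limit, let the algorithm output the zero model with probability $\theta$, independently for each fold. We still have $\Delta_k\le1/n$. The rejection probability is continuous in $\theta$, satisfies \eqref{eq:excess} at $\theta=0$, and vanishes at $\theta=1$. So some choice $\theta=\theta_n$ makes it converge to $2\alpha(1-\alpha)$.

(b) Let $N_{kj}$ be the number of observations in fold $k$ and cell $j$, and let $S_{kj}$ be the sum of their residuals $Y_i-1/2$. The models are $\hat g^{(-1)}(j)=S_{2j}^+/N_{2j}$ and $\hat g^{(-2)}(j)=S_{1j}^+/N_{1j}$, with $0/0=0$. Since $\E\max_j\hat g^{(-k)}(j)\to0$, Assumption~\ref{as:stable} holds.

Consider the score at $\gamma=0$ and its Monte Carlo variance,
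\[
L=\sum_i(Y_i-1/2)\,\hat w_i\le\sqrt n\,\hat T,
\qquad s^2=\frac14\sum_i\hat w_i^2 .
\]
The Monte Carlo summands are symmetric. Weights are constant within each cell of each fold, so each summand is at most $s/\sqrt{\min_{k,j}N_{kj}}$ in absolute value. When $s>0$, the L\'evy and Berry--Esseen inequalities give
\[
\Pr(\sqrt n\,T^*>1.96\,s\mid\D)\le2\{1-\Phi(1.96)\}+o_p(1),
\]
and when $s=0$ the left side is zero. Since $2\{1-\Phi(1.96)\}<0.05$, we have $\sqrt n\,\tau_{0.05}\le1.96\,s$ with probability tending to one.

As $n\to\infty$, $JN_{kj}/m\to_p1$, and the pairs $2\sqrt{J/m}\,(S_{1j},S_{2j})$ converge jointly in law to pairs $(A_j,B_j)$ whose $2J$ entries are independent standard normals. Hence $(4L,16s^2)$ converges in law to
\[
(L_J,s_J^2)=\Big(\sum_{j=1}^J(A_jB_j^++A_j^+B_j),\ \sum_{j=1}^J\big\{(A_j^+)^2+(B_j^+)^2\big\}\Big),
\]
and $\liminf_n\Pr(\hat T>\tau_{0.05})\ge\Pr(L_J>1.96\,s_J)$. The summands of $L_J$ have mean zero and variance $\frac12+\frac12+2\cdot\frac14=\frac32$, while those of $s_J^2$ have mean one. As $J\to\infty$, the last probability therefore tends to $1-\Phi(1.96\sqrt{2/3})>0.0547$.
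\end{proof}

\end{document}
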